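# Hierarchical Representations of Asymmetric Networks with Distortion Linear in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is a finite set with a real weight on each ordered pair of nodes. Its *gap* is twice its $\ell^\infty$ distance to the nearest ultranetwork, and it bounds how far single linkage can underestimate a weight. For $n$ nodes and ultranetwork constant $\delta$, the gap is known to be at most $\log_2(2n)\,\delta$. We ask whether the rank $r$ of the weight matrix can replace $n$. We prove that the gap is $O(r)\,\delta$, with no assumption on the symmetry, sign or size of the weights, and that linear growth is optimal. For $r\ge2$ and $\delta>0$, we also prove that the gap is at most $\big(\log_2\log_2(2+\kappa/\delta)+O((r\log r)^{1/3})\big)\delta$, where $\kappa$ is the largest amount by which a self-weight exceeds the weight of an incident edge. The coefficient of the first term is optimal, and the second term is optimal up to a factor $(\log r)^{1/3}$.

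## I. Introduction

Single linkage extends from metric spaces to asymmetric dissimilarities [2], and further to networks with arbitrary real weights and self-weights [1]. Its output is an ultranetwork, which can be read as a hierarchy. Smith, Chowdhury and Mémoli [1] bound the information lost in this step by $\log_2(2n)$ times a constant measured on triples of nodes. They show that the logarithm is needed even for metric spaces. Their bound is a network counterpart of Gromov's tree approximation lemma [3].

For metric spaces, there are bounds in which cardinality is replaced by doubling dimension [4] or by the first Betti number of an ambient graph [5]. These notions rely on a metric. A general network is just a square matrix, and its natural dimension is its rank. Rank is also the parameter one controls in latent factor models, where the weight from $x$ to $x'$ is an inner product $\langle a_x,b_{x'}\rangle$. So we ask:

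*Does the rank of a network control the distortion of its hierarchical representation?*

We have not found this question in the literature. Covering the rows of the matrix by small balls does not settle it, because the number of balls depends on the range of the weights.

We show that the answer is yes, and that the worst-case factor is $\Theta(r)$ (Theorem 2). We then determine what a linear factor requires (Theorem 3). The network must be asymmetric, and some self-weight must exceed the weight of an incident edge by a doubly exponential multiple of the ultranetwork constant. For symmetric networks, and for asymmetric networks with nonnegative weights and zero self-weights, the worst-case factor is $r^{1/3+o(1)}$. Thus the two freedoms allowed in [1], asymmetry and arbitrary self-weights, change the exponent only when used together.

The proof of Theorem 2 uses a martingale along a random branch of a binary tree found inside the network. The proof of Theorem 3 combines determinant doubling, an idea used for barycentric spanners [8], with Alon's method of entrywise powers [6]. An extension of Alon's theorem to perturbed triangular matrices appears in [7]. Our Lemma 6 is a statement of that kind, and we prove the form we need. All proofs are in the Appendix.

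## II. Networks and Ultranetworks

A *network* $(X,\omega_X)$ is a nonempty finite set with a function $\omega_X:X\times X\to\mathbb R$. Its *rank* is the rank of the matrix $\omega_X$. Its *ultranetwork constant* is

$$\operatorname{ult}(X):=\max_{x,x',x''\in X}\Big(\omega_X(x,x'')-\max\big(\omega_X(x,x'),\omega_X(x',x'')\big)\Big)\ \ge 0 .$$

An *ultranetwork* is a network with $\operatorname{ult}(X)=0$. Logarithms are to base 2.

A *chain* is a sequence $(x_0,\dots,x_N)$ of nodes with $N\ge1$, where repetitions are allowed. Its *links* are the pairs $(x_{i-1},x_i)$. Following [1], put

$$\overline\omega_X(x,x'):=\max\big(\omega_X(x,x),\omega_X(x,x'),\omega_X(x',x')\big).$$

The single linkage output $u_X^{\mathcal H}(x,x')$ is the minimum, over chains from $x$ to $x'$, of the largest value of $\overline\omega_X$ on a link. We also define

$$\operatorname{gap}(X):=\max_{(x_0,\dots,x_N)}\Big(\omega_X(x_0,x_N)-\max_i\omega_X(x_{i-1},x_i)\Big),\qquad \kappa(X):=\|\overline\omega_X-\omega_X\|_{\ell^\infty(X\times X)}.$$

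**Proposition 1.** *Let $(X,\omega_X)$ be a network.*

1. *Every chain satisfies $\omega_X(x_0,x_N)\le\max_i\omega_X(x_{i-1},x_i)+\lceil\log N\rceil\operatorname{ult}(X)$.*
2. *The $\ell^\infty$ distance from $\omega_X$ to the set of ultranetworks on $X$ is $\frac12\operatorname{gap}(X)$.*
3. *We have $\max(\omega_X-u_X^{\mathcal H})\le\operatorname{gap}(X)$ and $\max(u_X^{\mathcal H}-\omega_X)=\kappa(X)$.*

Part 1 is the chaining argument of [1], [3], and it gives $\operatorname{gap}(X)\le\log(2n)\operatorname{ult}(X)$. Part 2 is the directed form of a known fact about subdominant ultrametrics [9]. By Part 2, a lower bound on the gap applies to every method that outputs an ultranetwork.

We track $\kappa(X)$ separately because $\operatorname{ult}(X)$ does not control it in asymmetric networks. For example, the matrix $\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$ is an ultranetwork with $\kappa=1$.

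## III. A Distortion Bound in Terms of Rank

**Theorem 2.** *Every network of rank at most $r$ satisfies*

$$\operatorname{gap}(X)\le1600\,r\operatorname{ult}(X).$$

*For every $r\ge4$, there is a network $X_r$ of rank at most $r$ with $\operatorname{gap}(X_r)\ge(r-3)\operatorname{ult}(X_r)>0$.*

In particular, every network of rank at most $r$ lies within $800\,r\operatorname{ult}(X)$ of an ultranetwork, however many nodes it has. The network $X_r$ has $2^{r-1}+1$ nodes, so it also attains the cardinality bound up to an additive constant in the factor.

Approximate low rank is enough. Changing each weight by at most $\varepsilon$ changes both $\operatorname{gap}$ and $\operatorname{ult}$ by at most $2\varepsilon$. So if $\omega_X$ is entrywise within $\varepsilon$ of a matrix of rank $r$, then

$$\operatorname{gap}(X)\le1600\,r\,(\operatorname{ult}(X)+2\varepsilon)+2\varepsilon.$$

## IV. The Role of the Self-Weights

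For a network with $\operatorname{ult}(X)>0$, define

$$\lambda(X):=\log\log\Big(2+\frac{\kappa(X)}{\operatorname{ult}(X)}\Big).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for $r\ge2$, every network of rank at most $r$ with $\operatorname{ult}(X)>0$ satisfies*

$$\operatorname{gap}(X)\le\Big(\lambda(X)+C\,(r\log r)^{1/3}\Big)\operatorname{ult}(X).$$

*The networks of Theorem 2 have $\lambda(X_r)\le r$, so the coefficient of $\lambda(X)$ cannot be lowered. For all large $r$, there is a network of rank at most $r$ that is symmetric, has $\kappa(X)=0$, and satisfies $\operatorname{gap}(X)\ge c\,r^{1/3}\operatorname{ult}(X)>0$. Here $c>0$ is an absolute constant.*

Consider the networks of rank at most $r$ with $\lambda(X)\le\ell$, where $r$ is large and $\ell\ge0$. By Theorems 2 and 3, the worst ratio $\operatorname{gap}/\operatorname{ult}$ in this class lies between constant multiples of

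$$\min\big(r,\ \ell+r^{1/3}\big)\qquad\text{and}\qquad\min\big(r,\ \ell+(r\log r)^{1/3}\big).$$

For the lower estimate, use the symmetric example together with $X_{\min(r,\lfloor\ell\rfloor)}$, the latter when $\ell\ge4$.

Theorem 3 also bounds the two-sided error of single linkage.

**Corollary 4.** *There is an absolute constant $C'$ such that, for $r\ge2$, every network of rank at most $r$ satisfies*

$$\kappa(X)\le\|\omega_X-u_X^{\mathcal H}\|_{\ell^\infty(X\times X)}\le\max\Big(\kappa(X),\ C'(r\log r)^{1/3}\operatorname{ult}(X)\Big).$$

*If $\omega_X$ is symmetric, or is nonnegative with zero diagonal, then $\kappa(X)$ can be omitted from the maximum.*

## V. Discussion

The rank in these results must be that of the weights themselves. The network $\log(1+|i-j|)$ on $\{0,\dots,n\}$ is an increasing transform of $(i-j)^2$, which has rank at most 3. Yet its ultranetwork constant is at most 1, and its gap is at least $\log(n+1)-1$.

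We have not optimized the constant in Theorem 2. We also do not know whether the factor $(\log r)^{1/3}$ in Theorem 3 is needed. It comes from taking entrywise powers, the same step that leaves a logarithmic factor undetermined for perturbed identity and triangular matrices [6], [7].

## VI. Appendix

We write $\omega$ for $\omega_X$, $\kappa$ for $\kappa(X)$, and $\delta$ for $\operatorname{ult}(X)$.

*Proof of Proposition 1.* For Part 1, split the chain into two chains with at most $\lceil N/2\rceil$ links each, and use induction.

For Part 2, let $u^\circ(x,x')$ be the minimum, over chains from $x$ to $x'$, of the largest value of $\omega$ on a link. Concatenating chains shows that $u^\circ$ is an ultranetwork. Also $0\le\omega-u^\circ\le\operatorname{gap}(X)$. Hence the ultranetwork $u^\circ+\frac12\operatorname{gap}(X)$ is within $\frac12\operatorname{gap}(X)$ of $\omega$. Conversely, suppose an ultranetwork $v$ is within $\varepsilon$ of $\omega$. Then every chain satisfies

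$$\omega(x_0,x_N)\le\max_i v(x_{i-1},x_i)+\varepsilon\le\max_i\omega(x_{i-1},x_i)+2\varepsilon .$$

For Part 3, note that $u^\circ\le u_X^{\mathcal H}\le\overline\omega_X$. This gives both upper bounds. If $\overline\omega_X(x,x')>\omega(x,x')$, then $\overline\omega_X(x,x')$ is the self-weight of $x$ or of $x'$. Every chain from $x$ to $x'$ costs at least that much, so $u_X^{\mathcal H}(x,x')=\overline\omega_X(x,x')$. Since $u_X^{\mathcal H}=\omega$ on the diagonal, the value $\kappa$ is attained also when $\kappa=0$. □

By Part 1, $\delta=0$ implies $\operatorname{gap}(X)=0$. From now on we assume $\delta>0$.

**A binary tree inside a chain.** Order $\{0,1\}^m$ lexicographically and call its elements *leaves*. For leaves $\sigma\ne\tau$, let $h(\sigma,\tau)$ be $m$ minus the length of their longest common prefix.

**Lemma 5.** *Let $m\ge1$ be an integer. Let $(x_0,\dots,x_N)$ be a chain whose links have weight at most $\gamma$, and suppose that $\omega(x_0,x_N)\ge\gamma+12m\delta$. Then there are indices $i_\sigma$, strictly increasing in $\sigma\in\{0,1\}^m$, such that the matrix*

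$$g(\sigma,\tau):=\frac{\omega(x_{i_\sigma},x_{i_\tau})-\gamma}{12\delta}+\frac1{24}$$

*satisfies $|g(\sigma,\tau)-h(\sigma,\tau)|\le\frac18$ whenever $\sigma<\tau$.*

The lemma says nothing about the entries with $\sigma\ge\tau$.

*Proof.* Normalize so that $\gamma=0$ and $\delta=1$, and write $\omega(i,j)$ for $\omega(x_i,x_j)$. In this proof, a *pair* means $(i,j)$ with $i<j$. The definition of $\delta$ gives the following fact.

$(*)$ If $t>0$ and all pairs in an interval of indices have weight less than $t$, then after one adjacent index is added, all pairs have weight less than $t+1$.

We prove the following by induction on $k\ge1$. Every interval containing a pair of weight at least $12k$ contains increasing indices $i_\sigma$, $\sigma\in\{0,1\}^k$, such that

$$12h(\sigma,\tau)-2\le\omega(i_\sigma,i_\tau)<12h(\sigma,\tau)+1\qquad(\sigma<\tau).$$

The case $k=m$ is the lemma.

Choose a minimal subinterval $[a,b]$ with $\omega(a,b)\ge12k$. By $(*)$, all pairs in $[a,b]$ have weight less than $12k+1$. If $k=1$, take the indices $a$ and $b$.

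Otherwise put $t=12(k-1)$. Let $p$ be smallest, and $q$ largest, such that $[a,p]$ and $[q,b]$ each contain a pair of weight at least $t$. By $(*)$, all pairs within either of these intervals have weight less than $t+1$. In particular $a<p<b$. If $q\le p$, then

$$\omega(a,b)\le\max\big(\omega(a,p),\omega(p,b)\big)+1<t+2,$$

which is false. Hence $p<q$.

Let $i\in[a,p]$ and $j\in[q,b]$. Apply Proposition 1 to the chain with indices $a,i,j,b$, omitting repeated indices. This gives $12k\le\max(t+1,\omega(i,j))+2$, so $\omega(i,j)\ge12k-2$. Now use the induction hypothesis in $[a,p]$ for the leaves beginning with 0, and in $[q,b]$ for those beginning with 1. □

**The linear bound.**

*Proof of Theorem 2.* The case $r=0$ is trivial. Suppose that $\operatorname{gap}(X)\ge48T\delta$ for an integer $T\ge1$. We will show that $T\le32r$. It then follows that $\operatorname{gap}(X)<48(32r+1)\delta\le1600\,r\delta$.

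Apply Lemma 5 with $m=4T$. There are vectors $a_\sigma,b_\tau\in\mathbb R^r$ such that $g(\sigma,\tau)-\langle a_\sigma,b_\tau\rangle$ is constant. This constant cancels in all the differences below.

For a binary word $w$, let $a(w)$ and $b(w)$ be the averages of $a_\sigma$ and $b_\sigma$ over the leaves with prefix $w$. For a word $v$ of length $4j$ with $0\le j<T$, define

$$\alpha_v:=a(v0000)-a(v0100),\qquad\beta_v:=b(v0110)-b(v1000).$$

Observe that $0000<0100<0101<0110<1000$. With $H=m-4j$, the values of $h$ between the corresponding sets of leaves are:

| | $v0101$ | $v0110$ | $v1000$ |
|---|---|---|---|
| $v0000$ | $H-1$ | $H-1$ | $H$ |
| $v0100$ | $H-3$ | $H-2$ | $H$ |
| $v0101$ | | $H-2$ | $H$ |

Therefore, for every leaf $\sigma$ with prefix $v0101$,

$$|\langle\alpha_v,\beta_v\rangle-1|\le\tfrac12,\qquad|\langle a_\sigma,\beta_v\rangle+2|\le\tfrac14,\qquad|\langle\alpha_v,b_\sigma\rangle-2|\le\tfrac14.\tag{1}$$

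Choose a leaf uniformly at random, and let $v_j$ be its prefix of length $4j$. Let $J$ be the set of $j\in\{0,\dots,T-1\}$ with $v_{j+1}=v_j0101$. Then $\mathbb E|J|=T/16$. Consider the random matrix

$$M:=\big(\langle\alpha_{v_k},\beta_{v_l}\rangle\big)_{k,l\in J}.$$

It has rank at most $r$, and $M-I$ acts as $-I$ on its kernel. So the Frobenius norm satisfies

$$\|M-I\|_F^2\ge|J|-r.\tag{2}$$

By (1), the diagonal contributes at most $|J|/4$ to the left side.

To bound the other entries, fix $l$ and condition on a value of $v_{l+1}$ for which $l\in J$. Write $\beta=\beta_{v_l}$. The sequence

$$Z_k:=\langle a(v_k),\beta\rangle,\qquad l+1\le k\le T,$$

is a martingale, and by (1) it stays within $\frac14$ of $-2$. Its increments are orthogonal, so

$$\sum_{k=l+1}^{T-1}\mathbb E(Z_{k+1}-Z_k)^2\le\tfrac1{16}.$$

Given $v_k$, there are sixteen equally likely continuations. Keep only $0000$ and $0100$, and use $y^2+z^2\ge\frac12(y-z)^2$. This gives

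$$\mathbb E\big[(Z_{k+1}-Z_k)^2\mid v_k\big]\ge\tfrac1{32}\langle\alpha_{v_k},\beta\rangle^2 .$$

Given $v_k$, the event $k\in J$ has probability $\frac1{16}$. Hence, under our conditioning,

$$\mathbb E\sum_{k\in J,\ k>l}M_{kl}^2=\frac1{16}\sum_{k=l+1}^{T-1}\mathbb E\langle\alpha_{v_k},\beta\rangle^2\le\frac1{16}\cdot32\cdot\frac1{16}=\frac18 .$$

Summing over $l$, the entries below the diagonal contribute at most $\frac18\mathbb E|J|$ in expectation.

The entries above the diagonal obey the same bound. For these, use the martingale $\langle\alpha_{v_l},b(v_k)\rangle$, the last inequality in (1), and the continuations $0110$ and $1000$.

Altogether $\mathbb E\|M-I\|_F^2\le\frac12\mathbb E|J|$. Taking expectations in (2) gives $r\ge\frac12\mathbb E|J|=T/32$. This proves the upper bound.

*The networks $X_r$.* We use a sum of exponentials with geometrically spaced rates, a standard device in approximation theory (see [10]). Let $m=r-1$ and $n=2^m$. On $X_r=\{0,\dots,n\}$, define

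$$\omega(i,j):=F(j-i),\qquad F(t):=\sum_{k=0}^{m-1}\big(1-2^{-t/2^k}\big).$$

Each exponential contributes a matrix of rank one, and so does the constant term. The rank is therefore at most $m+1=r$.

The function $F$ is increasing on $\mathbb R$, and telescoping gives

$$F(2t)-F(t)=2^{-t/2^{m-1}}-2^{-2t}.\tag{3}$$

The right side is at most 1 for $t\ge0$ and is negative for $t<0$. For nodes $i,j,l$, put $t=\max(j-i,l-j)$. Then $F(l-i)\le F(2t)\le F(t)+1$, so $\delta\le1$. Taking $t=1$ in (3) shows that $\delta\ge\frac14$.

Finally, $F(n)\ge m-\frac12$ and $F(1)\le2\ln2$. The chain $(0,1,\dots,n)$ thus gives $\operatorname{gap}(X_r)\ge m-2=r-3$. □

**The bound involving self-weights.**

**Lemma 6.** *Let $Q$ be a real $n\times n$ matrix with unit diagonal, where $n\ge2$. Suppose that $|Q_{ij}|\le1/(2\sqrt n)$ for $i<j$, and that $|Q_{ij}|\le B$ for all $i,j$. Then $\operatorname{rank}Q\ge n/\log(2nB)$.*

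*Proof.* Let $R=\operatorname{rank}Q$. Since $\log(2nB)\ge2$, we may assume $R\le n/2$. Write $Q=S+E$, where $S$ is lower triangular and $E$ is strictly upper triangular. Then $\det S=1$.

Let $s_1\ge s_2\ge\cdots$ denote singular values. We have $s_1(S)\le nB$, and Weyl's inequality gives $s_{R+j}(S)\le s_j(E)$. Also

$$\sum_js_j(E)^2\le n/8\le(n-R)/4.$$

By the inequality of arithmetic and geometric means,

$$1=\prod_js_j(S)\le(nB)^R\,2^{-(n-R)}.$$

Taking logarithms proves the lemma. □

*Proof of Theorem 3.* Rescale so that $\delta=1$, and let $L=\operatorname{gap}(X)$. Then $0<L\le1600r$ by Theorem 2.

Among the chains attaining the gap, choose one with the fewest links, say $(x_0,\dots,x_N)$. Let $\gamma$ be its largest link weight. Then

$$\gamma<\omega(x_i,x_j)\le\gamma+L\qquad\text{whenever }j\ge i+2.\tag{4}$$

The upper bound follows from the definition of the gap. If the lower bound failed, we could shorten the chain.

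*Step 1: dividing the chain into few intervals.* Let $V$ be the row space of $(\omega(x_i,x_j))_{0\le i,j\le N}$, viewed as a space of functions on $\{0,\dots,N\}$. Its dimension $\rho$ satisfies $1\le\rho\le r$. For $f\in V$, put $|f|_p:=\max_{j\ge p}|f(j)|$.

Let $e_j\in V^*$ be evaluation at $j$, and let $W:=4r(\kappa+1)$. Define

$$\mathcal E_p:=\{e_j:j\ge p\}\cup\{e_j/W:0\le j\le N\}.$$

Fix a basis of $V^*$, and let $\Delta_p$ be the largest absolute determinant of $\rho$ members of $\mathcal E_p$. The $e_j$ span $V^*$, so

$$\Delta_0\ge\Delta_1\ge\dots\ge\Delta_N\ge W^{-\rho}\Delta_0>0.$$

The value of $\lfloor\log(\Delta_0/\Delta_p)\rfloor$ divides $\{0,\dots,N\}$ into $K$ intervals, where

$$K\le1+r\log W\le3r^2\log(2+\kappa).$$

Let $[p,q]$ be one of these intervals, so that $\Delta_p\le2\Delta_q$. By Cramer's rule, each member of $\mathcal E_p$ is a linear combination of the $\rho$ functionals attaining $\Delta_q$, with coefficients of absolute value at most 2. Consequently,

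$$|f|_p\le2r\max\big(|f|_q,\ |f|_0/W\big)\qquad(f\in V).\tag{5}$$

The endpoints of the $K$ intervals form a chain from $x_0$ to $x_N$ with fewer than $2K$ links. By Proposition 1, one of those links has weight at least $\gamma+L'$, where

$$L':=L-\lceil\log(2K)\rceil\ \ge\ L-\lambda(X)-\log(12r^2).$$

It now suffices to prove that $m:=\lfloor L'/12\rfloor$ is at most a constant multiple of $(r\log r)^{1/3}$. We may assume that $m$ exceeds a large absolute constant and that $r\le m^3$. Links between consecutive intervals have weight at most $\gamma$. So some interval $[p,q]$ satisfies $\omega(x_p,x_q)\ge\gamma+12m$. Fix this interval.

*Step 2: bounding row differences on the interval.* Let $i,i'\in[p,q-2]$, and put $f(j)=\omega(x_i,x_j)-\omega(x_{i'},x_j)$. By (4), $|f|_q\le L$.

For every $j$ we have

$$\omega(x_i,x_j)\le\max\big(\omega(x_i,x_{i'}),\omega(x_{i'},x_j)\big)+1,\qquad\omega(x_{i'},x_j)\ge\omega(x_{i'},x_{i'})-\kappa.$$

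These imply $f(j)\le\max(f(i')+\kappa,\,0)+1$. Exchanging $i$ and $i'$ bounds $-f(j)$ in the same way. Thus $|f|_0\le|f|_p+\kappa+1$. Substituting in (5) gives $|f|_p\le\max\big(2rL,\frac12(|f|_p+1)\big)$, and therefore

$$|f|_p\le3200\,r^2.\tag{6}$$

This bound does not involve $\kappa$, and it holds on both sides of the diagonal.

*Step 3: a perturbed triangular matrix.* Apply Lemma 5 to $(x_p,\dots,x_q)$, and put $H=\lceil m/2\rceil$. For each word $v$ of length $\lfloor m/2\rfloor$, take the four leaves

$$\sigma_v=v\,0^H\ <\ \sigma'_v=v\,01\,0^{H-2}\ <\ \tau'_v=v\,01\,0^{H-3}1\ <\ \tau_v=v\,1\,0^{H-1}.$$

Define

$$P_{vw}:=g(\sigma_v,\tau'_w)-g(\sigma'_v,\tau'_w)-g(\sigma_v,\tau_w)+g(\sigma'_v,\tau_w).$$

The additive constant in $g$ cancels, so $P$ has rank at most $r$. Its entries satisfy three bounds.

- If $v=w$, the four values of $h$ are $H-1$, $1$, $H$ and $H$. Hence $P_{vv}\ge H-\frac52$.
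- If $v<w$, the four values of $h$ are equal. Hence $|P_{vw}|\le\frac12$.
- For all $v,w$ we have $|P_{vw}|\le600r^2$. This follows from (6), which applies because two more leaves follow $\sigma_v$ and $\sigma'_v$, so their indices are at most $q-2$.

Divide each row by its diagonal entry. We obtain a matrix of rank at most $r$ with unit diagonal. Its entries have absolute value at most $2/m$ above the diagonal, and at most $600m^6$ everywhere.

Set

$$k:=\Big\lfloor\frac m{4\log m}\Big\rfloor,\qquad n:=\Big\lfloor\tfrac14(m/2)^{2k}\Big\rfloor\le2^{\lfloor m/2\rfloor}.$$

Take the leading $n\times n$ submatrix and raise each entry to the power $k$. Expanding into monomials shows that the resulting matrix has rank at most

$$\binom{r+k-1}{k}\le\big(e(1+r/k)\big)^k.$$

It satisfies the hypotheses of Lemma 6 with $B=(600m^6)^k$. For large $m$ we have $\log(2nB)=O(m)$, and hence $\log(2nB)\le2^k$. Therefore

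$$\tfrac18(m/2)^{2k}\le n\le\big(2e(1+r/k)\big)^k .$$

Taking $k$th roots, with $k\ge3$, gives $m^2\le16e(1+r/k)$. Thus $m^3=O(r\log m)$. Since $m\le1600r$, we conclude that $m=O((r\log r)^{1/3})$. This proves the upper bound.

*Sharpness of the first term.* In $X_r$, with $n=2^{r-1}$, all self-weights vanish and $\kappa=-F(-n)\le2^{n+1}$. Since $\delta\ge\frac14$, we get $\lambda(X_r)\le\log(n+4)\le r$. As $\operatorname{gap}(X_r)/\operatorname{ult}(X_r)\ge r-3$, no coefficient smaller than 1 can hold for all $r$.

*Sharpness of the second term.* We use the Johnson–Lindenstrauss lemma [11]. It states that, for $0<\varepsilon\le\frac12$, any $n$ points of a Hilbert space can be mapped into $\mathbb R^d$, with $d=O(\varepsilon^{-2}\log n)$, so that each squared distance changes by a factor in $[1-\varepsilon,1+\varepsilon]$.

Let $m\ge4$ and $X=\{0,\dots,2^m\}$. Define $y_i\in\bigoplus_{k=1}^m\ell^2(\mathbb Z)$ by taking its $k$th component to be $2^{-(k+1)/2}\mathbf 1_{[i,\,i+2^k)}$. Then

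$$\|y_i-y_j\|^2=G(|i-j|),\qquad G(t):=\sum_{k=1}^m\min(1,t/2^k)\le m.$$

The function $G$ is nondecreasing, and telescoping gives $G(2t)\le G(t)+1$ for $t\ge0$. Also $G(1)<1$ and $G(2^m)=m$.

Apply the lemma with $\varepsilon=1/m$, obtaining points $z_i\in\mathbb R^d$ with $d=O(m^3)$. Put $\omega(i,j):=\|z_i-z_j\|^2$. This network is symmetric and nonnegative, has zero diagonal, and has rank at most $d+2$. Each weight is within 1 of $G(|i-j|)$, so $\operatorname{ult}(X)\le3$ and $\operatorname{gap}(X)\ge m-3$. Choosing $m$ to be a small constant multiple of $r^{1/3}$ completes the proof. □

*Proof of Corollary 4.* By Proposition 1, the norm lies between $\kappa$ and $\max(\kappa,\operatorname{gap}(X))$. Suppose that $\operatorname{gap}(X)>\kappa$, and put $y=\operatorname{gap}(X)/\delta$. Theorem 3 gives

$$y\le\log\log(2+y)+C(r\log r)^{1/3}\le\tfrac y2+1+C(r\log r)^{1/3}.$$

Hence $y\le C'(r\log r)^{1/3}$ for an absolute constant $C'\ge1$.

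If $\omega$ is nonnegative with zero diagonal, then $\kappa=0$. If $\omega$ is symmetric, the triple $x,x',x$ gives $\omega(x,x)\le\omega(x,x')+\delta$, so $\kappa\le\delta$. In both cases $\kappa$ is at most the second term of the maximum. □
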